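# A Fourth-Root Law for Lot Sizing in Deliberated Co-Production Systems with Steady Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the lot-sizing problem of Pamuk, Ağralı, Taşkın and Kabakulak, a production run yields up to $\delta$ products in fixed ratios. We ask how hard this problem is over a long horizon when the system is deliberated and the data are steady. Deliberated means that every product can also be made alone. Steady means that three ratios are bounded, measuring the spread of fixed costs, the variation of demand and holding costs, and the length of a period. Under these assumptions we give a randomized polynomial-time algorithm whose expected cost is $O(\delta^{1/4})$ times a linear programming bound, plus a one-time start-up cost. The exponent is optimal unless P = NP: for every large $\delta$, approximation within $\Omega((\delta/\ln\delta)^{1/4})$ is NP-hard, even with unit demands, unit fixed costs and 0–1 production ratios. On the same class of systems, the worst long-run gap of the known $(l,S,j)$ inequalities is $\Theta(\delta^{1/2})$. Disaggregating them by production unit reduces it to $\Theta(\delta^{1/4})$.

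**Keywords:** Co-production; Lot-Sizing; Approximation; Integrality Gap; Discrepancy.

## 1 Introduction

A mould or a cutting pattern often yields several products at once. Pamuk et al. (2022) call such a combination a *co-production unit* (CU) and study when, and how much, each CU should produce. The system is *deliberated* if each product can also be made by itself. The largest number of products in a CU is the *density*, $\delta$.

They prove strong NP-hardness by encoding a set cover problem in a single period. Their test instances look quite different: there are many periods, and each product's demand stays in a fixed interval. A planner facing such data can alternate among CUs and choose lot sizes freely, so one might expect an economic order quantity (EOQ) calculation to be nearly optimal. We ask whether this is so, and how the answer depends on the density.

As an example, consider a press shop in which each part is cut by several dies. Stock of a part stays low only if the lots containing it arrive evenly. Moving one lot to suit one part also moves the arrivals of up to $\delta-1$ others. We show that this conflict can inflate inventory by a factor of order $\sqrt\delta$, and no more. Trading inventory against set-ups then takes a second square root.

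Ağralı (2012) solves the case of one CU in polynomial time. Öner and Bilgiç (2008) and Vidal-Carreras et al. (2012) study common-cycle schedules for co-production under constant demand. Pamuk et al. (2022) introduce the $(l,S,j)$ inequalities and evaluate them computationally. Their reduction, combined with Trevisan (2001), excludes ratios below roughly $\ln\delta$. We know of no published approximation guarantee for their model.

Joint replenishment is a useful comparison. There, products share a set-up but their quantities are chosen separately. Its periodic version is strongly NP-hard (Cohen-Hillel and Yedidsion, 2018), yet constant ratios are achievable for any number of products, under both constant demand (Roundy, 1985) and dynamic demand (Levi et al., 2006). Our results show that fixed production ratios rule out such guarantees unless P = NP.

Our methods draw on discrepancy theory. Liu et al. (2022) balance vectors with a walk that preserves a fixed distribution. Smirnov and Vershynin (2026) keep a walk inside a convex body by discarding steps, and bound the number of discards by Fisher information. Altschuler and Tikhomirov (2026) also use a compactly supported stationary distribution. Our rounding lemma is a one-sided variant of this approach, in which the multipliers are nonnegative, unbiased and rarely nonzero. Charikar et al. (2011) use sign matrices to prove hardness of discrepancy minimization. We use them too, but must handle divisible lots and arbitrary schedules.

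We make four contributions, all for deliberated systems:

i) We prove NP-hardness of approximation within $\Omega((\delta/\ln\delta)^{1/4})$ for large $\delta$, even with time-independent data (Proposition 1).

ii) For steady data, we achieve expected ratio $O(\delta^{1/4})$ up to a start-up cost. The ratio does not depend on the numbers of products, CUs or periods (Proposition 4).

iii) For time-independent data, we bound the long-run cost above and below by an EOQ formula (Proposition 5).

iv) For steady data, we determine the worst long-run gaps of the $(l,S,j)$ relaxation and of its disaggregated version, up to constant factors (Propositions 4 and 6).

Section 2 states the model and proves hardness. Section 3 studies the two relaxations, and Section 4 rounds them. Section 5 gives matching worst-case instances, and Section 6 concludes.

## 2 Problem Description and Mathematical Model

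### 2.1 The Model

Let $J$ be the set of products, $I$ the set of CUs, and $1,\dots,T$ the periods. One unit of CU $i$ yields $\alpha_i^j\ge0$ units of product $j$. Let $J(i)\ne\emptyset$ be the set of products that $i$ makes, and $I(j)$ the set of CUs that make $j$. Fixed costs $f_t^i$ and holding costs $h_t^j$ are positive. Variable costs $c_t^i$ and demands $d_t^j$ are nonnegative. A double subscript denotes a sum over periods, as in $d_{tl}^j=d_t^j+\dots+d_l^j$, and we assume $d_{1T}^j>0$. With $s_0^j=0$, the model of Pamuk et al. (2022) is

$$\textbf{IP1:}\quad Z^*=\min\ \sum_t\Big(\sum_i (f_t^iy_t^i+c_t^ix_t^i)+\sum_j h_t^js_t^j\Big) \tag{1}$$

$$s_{t-1}^j+\sum_i\alpha_i^jx_t^i-s_t^j=d_t^j\qquad\forall j,t, \tag{2}$$

$$x_t^i\le \max_{j\in J(i)}\{d_{tT}^j/\alpha_i^j\}\,y_t^i\qquad\forall i,t, \tag{3}$$

$$x,s\ge0,\qquad y_t^i\in\{0,1\}\qquad\forall i,t. \tag{4}$$

A lot exceeding the bound in (3) can be cut down to that bound without causing a shortage or raising the cost. When constructing plans, we therefore only need a set-up for each positive lot.

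The system is deliberated if each product $j$ has a *dedicated* CU $i_j$ with $J(i_j)=\{j\}$. Put

$$d^j=\max_t d_t^j,\qquad h^j=\min_t h_t^j,\qquad g^j=\max_{t,\ i\in I(j)}f_t^i.$$

Besides $\delta=\max_i|J(i)|$, we use three dimensionless parameters:

$$\phi=\max_{t,\,j,\,i\in I(j)}\frac{g^j}{f_t^i},\qquad \rho=\max_j\frac{d^j\,h_{1T}^j}{h^j\,d_{1T}^j},\qquad \eta=\max_{i,t}\frac{\sum_{j\in J(i)}h^jd^j}{f_t^i}.$$

Here $\phi\ge1$ compares the fixed costs of CUs that share a product. With time-independent holding costs, $\rho\ge1$ is the largest peak-to-average ratio of demand. Finally, $\eta$ compares the cost of holding one period's demand with the cost of a set-up.

A class of instances is *steady* if $\phi$, $\rho$ and $\eta$ are bounded on it. Variable costs and production ratios are unrestricted.

### 2.2 Hardness of Approximation

We need three lemmas. The first is a standard small-ball estimate (cf. Lecué and Mendelson, 2017).

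**Lemma 1.** *There is an absolute constant $C\ge2$ such that, for integers $1\le n\le R$ and $K\ge Cn\ln(2R/n)$, some matrix $M\in\{-1,1\}^{K\times R}$ has the following property. Every $w\in\mathbb R^R$ with at most $n$ nonzero entries satisfies $|(Mw)_k|\ge\|w\|_2/2$ for at least $K/8$ rows $k$.*

*Proof.* Let $w$ be a unit vector and $\xi$ a uniformly random sign vector. Then $\xi\cdot w$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, the event $|\xi\cdot w|\ge1/2$ has probability at least $3/16$.

For sparse $w$, this event is a union of two half-spaces depending on $n$ coordinates. By Sauer's lemma, these events cut at most $\Pi=(eR/n)^n(eK/n)^{4n}$ subsets out of any $K$ points.

Draw $K$ independent rows. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the chance that some event's frequency differs from its probability by more than $\varepsilon$ is at most $8\Pi e^{-K\varepsilon^2/32}$. For $\varepsilon=1/16$ and large $C$, this is less than 1. □

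**Lemma 2.** *Let all holding costs equal $h$, and let $T\ge2\tau$ for a positive integer $\tau$. Suppose that, for each $t=0,\dots,T-\tau$, a plan either pays fixed costs of at least $F$ in periods $t+1,\dots,t+\tau$, or has $\|s_{t+\tau}-s_t\|_1\ge W$. Then its cost is at least $\frac T2\min\{F/\tau,\ hW/2\}$.*

*Proof.* Charge to each $t$ a fraction $1/\tau$ of the fixed costs in its window, plus $\frac h2(\|s_t\|_1+\|s_{t+\tau}\|_1)$. The charges sum to at most the cost of the plan. There are at least $T/2$ of them, and each is at least the stated minimum. □

**Lemma 3.** *There is an absolute constant $D$ such that every nonempty finite set carries a $D$-regular multigraph, with loops counted twice, that has the following property. For any vectors $w_e$ placed on its vertices, some vertex $e^*$ satisfies*

$$\sum_e\|w_e-w_{e^*}\|_1\le2\sum_{\text{edges }\{e,e'\}}\|w_e-w_{e'}\|_1.$$

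*Proof.* Take a standard expander (Dinur, 2007, Lemma 2.1), and repeat its edges so that every cut $(S,\bar S)$ has at least $\min\{|S|,|\bar S|\}$ edges. If $w$ is the indicator of $S$, the left side averaged over $e^*$ is $2|S||\bar S|/(|S|+|\bar S|)$, which is at most the right side. This averaged inequality extends to real values by integrating over level sets, and to vectors by summing over coordinates. □

We reduce from the following problem.

**LABEL COVER.** We are given a biregular bipartite graph with edge set $E$, and a map $\pi_e:[R]\to[R]$ for each edge $e=(v,v')$, where $v$ is the left end. A labeling $a$ of the vertices satisfies $e$ if $\pi_e(a(v))=a(v')$.

There is an absolute constant $\kappa\ge1$ such that, for every fixed $\gamma\in(0,1/2)$ and some $R\le\gamma^{-\kappa}$, it is NP-hard to distinguish two cases: all edges can be satisfied, or no labeling satisfies more than a fraction $\gamma$ of them (Arora et al., 1998; Raz, 1998; Feige, 1998).

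**Proposition 1.** *There is an absolute constant $c_0>0$ such that the following problem is NP-hard for every sufficiently large fixed integer $\delta$. The input is a deliberated system of density at most $\delta$, with*

$$\alpha_i^j\in\{0,1\},\qquad d_t^j=f_t^i=1,\qquad c_t^i=0,\qquad h_t^j=1/\delta,$$

*and an integer $N\ge|J|/\delta$. The task is to distinguish between:*

*(a) $Z^*\le NT$ for every horizon $T$;*

*(b) $Z^*\ge c_0(\delta/\ln\delta)^{1/4}NT$ for every horizon $T\ge\delta$.*

These systems have $\phi=\rho=1$ and $\eta\le1$.

*Proof.* Set $K=\lfloor\delta/(2D)\rfloor$, $n=\lfloor c_1\delta/\ln\delta\rfloor$ and $\gamma=1/(5n)$. Take a LABEL COVER instance for this $\gamma$, and let $N=|E|$. Duplicating labels if necessary, assume $2n\le R\le(5n)^\kappa$.

If the absolute constant $c_1$ is small enough, then $K\ge n$ and Lemma 1 supplies a $K\times R$ matrix $M$ for vectors with at most $2n$ nonzero entries. This matrix has constant size.

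*Construction.* We use the expander replacement of Papadimitriou and Yannakakis (1991). Call the elements of $E$ *nodes*. For each vertex, place the multigraph of Lemma 3 on the nodes incident to it. Call its edges *links*, and orient them arbitrarily. There are $DN$ links, and each node has $2D$ link ends.

A link $L$ with tail $e$ and head $e'$ carries two maps $\psi,\psi'$. Both are the identity if $L$ comes from a left vertex. Otherwise $\psi=\pi_e$ and $\psi'=\pi_{e'}$.

Create products $(L,k,+)$ and $(L,k,-)$ for every link $L$ and every $k\in[K]$, each with a dedicated CU. Create a CU $(e,a)$ for every node $e$ and label $a$. For every $k$, this CU makes

- one unit of $(L,k,M_{k,\psi(a)})$ for each link $L$ with tail $e$;
- one unit of $(L,k,-M_{k,\psi'(a)})$ for each link $L$ with head $e$.

It thus makes $2DK\le\delta$ distinct products. Also $|J|=2DKN\le\delta N$.

*Yes-instances.* Let $a$ satisfy all edges. In every period, produce one unit of $(e,a(v))$ for each $e=(v,v')$. On every link the two mapped labels agree, so each product is made exactly once. The cost is $NT$.

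*No-instances: the links must disagree.* For $X\in\mathbb R^R$, write $(\psi X)_b=\sum_{a:\psi(a)=b}X_a$. Suppose each node $e$ has a probability vector $\mu_e$ with at most $n$ nonzero entries. Put $\beta_L=\|\psi\mu_e-\psi'\mu_{e'}\|_1\le2$. We claim that

$$\sum_L\beta_L>N/2. \tag{5}$$

Suppose not. Apply Lemma 3 to the vectors $\mu_e$ around each left vertex $v$, and call the selected vector $\mu_v$. Apply it to the vectors $\pi_e\mu_e$ around each right vertex $v'$, and call the selected vector $\nu_{v'}$. Since $\pi_e$ does not increase $\ell_1$ distances,

$$\sum_{e=(v,v')}\|\pi_e\mu_v-\nu_{v'}\|_1\le2\sum_L\beta_L\le N.$$

Hence the overlaps $o_e=\sum_b\min\{(\pi_e\mu_v)_b,(\nu_{v'})_b\}$ have mean at least $1/2$. Draw all labels independently from the selected vectors. Since $\nu_{v'}$ has at most $n$ nonzero entries, Cauchy–Schwarz shows that $e$ is satisfied with probability at least $o_e^2/n$. The expected satisfied fraction is at least $1/(4n)>\gamma$, a contradiction.

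*No-instances: disagreement creates inventory.* Consider any plan, and a window of $\tau$ periods containing fewer than $F=nN/(16D+128)$ set-ups. Let $X_e\in\mathbb R_+^R$ list the total production of the CUs $(e,a)$ in the window. Call $e$ *heavy* if $X_e$ has more than $n$ nonzero entries.

Call a link *clean* if neither end is heavy and its products have at most $K/16$ dedicated set-ups in the window. The number of other links is at most $2DF/n+16F/K\le N/8$.

Set $\mu_e=X_e/\|X_e\|_1$, except that $\mu_e$ is an arbitrary point mass if $e$ is heavy or $X_e=0$. By (5), the values $\beta_L$ of the clean links sum to more than $N/4$.

Fix a clean link. Put $w=\psi X_e-\psi'X_{e'}$, $r=\|X_e\|_1-\tau$ and $r'=\|X_{e'}\|_1-\tau$. Since $|r-r'|\le\|w\|_1$,

$$\tau\beta_L\le\|w\|_1+|r|+|r'|\le2\max\{\|w\|_1,|r+r'|\}. \tag{6}$$

Let $\Delta_k^\pm$ be the change in the inventory of $(L,k,\pm)$ over the window. If neither of these two products has a dedicated set-up, then

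$$\Delta_k^+-\Delta_k^-=(Mw)_k,\qquad \Delta_k^++\Delta_k^-=r+r'.$$

The vector $w$ has at most $2n$ nonzero entries. By Lemma 1 and (6), at least $K/8-K/16$ rows satisfy

$$|\Delta_k^+|+|\Delta_k^-|\ge\max\Big\{\frac{\|w\|_1}{2\sqrt{2n}},\,|r+r'|\Big\}\ge\frac{\tau\beta_L}{4\sqrt{2n}}.$$

Summing over the clean links, the inventory vector changes by at least $W=K\tau N/(256\sqrt{2n})$ in $\ell_1$ norm.

Apply Lemma 2 with $\tau=\lceil n^{3/4}\rceil\le\delta/2$. Since $hK\ge1/(4D)$, both $F/\tau$ and $hW/2$ are $\Omega(n^{1/4}N)$. This proves (b). □

## 3 Two LP Relaxations and Their Properties

### 3.1 The Relaxations

Relax $y$ to $[0,1]$ in IP1. Adding all $(l,S,j)$ inequalities of Pamuk et al. (2022) amounts to imposing

$$s_l^j\ge\sum_{t\le l}\Big(\sum_{i\in I(j)}(\alpha_i^jx_t^i-d_{tl}^jy_t^i)\Big)^+\qquad\forall j,l. \tag{7}$$

We call this the *aggregated* relaxation and denote its value by $Z_{\rm agg}$. It lets the set-up of one CU justify the production of another. The *disaggregated* relaxation, with value $Z_{\rm dis}$, imposes instead

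$$s_l^j\ge\sum_{t\le l}\sum_{i\in I(j)}\big(\alpha_i^jx_t^i-d_{tl}^jy_t^i\big)^+\qquad\forall j,l. \tag{8}$$

These are the inequalities of Barany et al. (1984), with each pair $(i,t)$ treated as a separate production opportunity. Introducing one variable per positive part turns either relaxation into an LP of polynomial size.

**Proposition 2.** $Z_{\rm agg}\le Z_{\rm dis}\le Z^*$.

*Proof.* Clearly (8) implies (7). In an integer solution, every positive term of (8) has $y_t^i=1$. If there is such a term, let $t$ be the earliest period containing one. The right side is then at most the production of $j$ in periods $t,\dots,l$ minus $d_{tl}^j$. This equals $s_l^j-s_{t-1}^j\le s_l^j$. □

### 3.2 Lower Bound Calculation

Call $u=(u_{it}^j)$ an *allocation* for $x$ if

$$0\le u_{it}^j\le\alpha_i^jx_t^i,\qquad \sum_{t\le l}\sum_iu_{it}^j\ge d_{1l}^j\quad\forall j,l, \tag{9}$$

and the vector $u_{it}\in\mathbb R^J$ is nonzero whenever $x_t^i>0$. We measure an allocation in two ways:

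$$b_{it}=\Big(f_t^i\sum_j\frac{h^j(u_{it}^j)^2}{d^j}\Big)^{1/2},\qquad B_2=\sum_{i,t}b_{it},\qquad B_1=\sum_{i,t,j}\sqrt{\frac{g^jh^j}{d^j}}\;u_{it}^j.$$

Each $u_{it}$ has at most $\delta$ nonzero entries, and $f_t^i\le g^j\le\phi f_t^i$ on its support. Comparing the $\ell_1$ and $\ell_2$ norms gives

$$B_2\le B_1\le\sqrt{\phi\delta}\,B_2. \tag{10}$$

**Proposition 3.** *An optimal solution of the disaggregated relaxation has an allocation with $B_2\le\sqrt{1+\eta}\,Z_{\rm dis}$. An optimal solution of the aggregated relaxation has an allocation with $B_1\le\sqrt{2\phi\delta(1+2\eta)}\,Z_{\rm agg}$.*

*Proof.* For $u\ge0$ and $a>0$,

$$\sum_{k\ge1}(u-ka)^+\ \ge\ \frac{u^2}{2a}-\frac u2\ \ge\ \frac{u^2}{4a}-\frac a4. \tag{11}$$

The first inequality holds because the trapezoid rule overestimates the integral of a convex function. The second is $(u-a)^2\ge0$.

In the disaggregated case, put

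$$u_{it}^j=\min\{\alpha_i^jx_t^i,\ (T-t+1)d^jy_t^i\}.$$

By (8), $\sum_{t\le l}\sum_i(\alpha_i^jx_t^i-u_{it}^j)\le s_l^j$. Together with (2) and (3), this shows that $u$ is an allocation. Define

$$G_{it}=\sum_{j\in J(i)}h^j\sum_{k\ge1}(u_{it}^j-kd^jy_t^i)^+.$$

Terms with $k>T-t$ vanish. The positive part with $k=l-t+1$ is at most the corresponding term of (8). The holding cost of the solution is therefore at least $\sum_{i,t}G_{it}$.

If $y_t^i=0$, then $b_{it}=0$. Otherwise, (11) with $a=d^jy_t^i$ gives

$$b_{it}^2\le4f_t^iy_t^iG_{it}+\eta(f_t^iy_t^i)^2\le(1+\eta)(f_t^iy_t^i+G_{it})^2. \tag{12}$$

Taking square roots and summing proves the first claim.

In the aggregated case, put

$$Y_t^j=\sum_{i\in I(j)}y_t^i,\qquad U_t^j=\min\Big\{\sum_i\alpha_i^jx_t^i,\ (T-t+1)d^jY_t^j\Big\}.$$

Split $U_t^j$ among the CUs in proportion to $\alpha_i^jx_t^i$. As before, (7) shows that this is an allocation. It also shows that the holding cost is at least the sum of the numbers $G_t^j=h^j\sum_{k\ge1}(U_t^j-kd^jY_t^j)^+$.

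Let $\hat f^j=g^j/(2\phi\delta)+h^jd^j/(2\eta)$. Then $\sum_{j\in J(i)}\hat f^j\le f_t^i$, so $Z_{\rm agg}\ge\sum_{j,t}(\hat f^jY_t^j+G_t^j)$. Since $h^jd^j\le2\eta\hat f^j$, the calculation in (12) gives

$$\sqrt{\hat f^jh^j/d^j}\;U_t^j\le\sqrt{1+2\eta}\,(\hat f^jY_t^j+G_t^j).$$

Summing and using $g^j\le2\phi\delta\hat f^j$ proves the second claim. □

## 4 The Rounding Algorithm

An LP solution may run every CU a little in every period. We batch these small lots, and cover the time between batches with a buffer stock that stays in a fixed convex set.

### 4.1 Batching with a Buffer

**Lemma 4.** *Let $\sigma\in\mathbb R_{>0}^J$, and let $u_1,\dots,u_m\in\mathbb R^J$ be nonzero. There are a random vector $z_0$ and random nonnegative integers $k_1,\dots,k_m$ such that all the vectors $z_r=z_0+\sum_{q\le r}(k_q-1)u_q$, $0\le r\le m$, satisfy $0\le z_r\le2\sigma$, and*

$$\mathbb E z_0=\sigma,\qquad \mathbb E k_r=1,\qquad \Pr(k_r>0)\le\frac{\sqrt{10}}2\Big(\sum_j(u_r^j/\sigma^j)^2\Big)^{1/2}.$$

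*Proof.* The density $\chi(\xi)=30\xi^2(1-\xi)^2$ on $[0,1]$ has mean $1/2$ and Fisher information

$$\int(\chi')^2/\chi=120\int_0^1(1-2\xi)^2\,d\xi=40.$$

Let $p(z)=\prod_j\chi(z^j/(2\sigma^j))/(2\sigma^j)$, extended by zero outside the box $[0,2\sigma]$. This density is log-concave and continuously differentiable.

Draw $z_0$ from $p$, and then draw $\omega$ uniformly from $(0,p(z_0))$, as in slice sampling (Neal, 2003). Given $\omega$, the point $z_0$ is uniform on the compact convex set $P=\{z:p(z)\ge\omega\}$. Now run the procedure in Figure 1.

```
for r = 1, ..., m do
    if z_{r-1} - u_r lies in P then
        k_r = 0
    else
        k_r = largest integer k >= 1 with z_{r-1} + (k-1) u_r in P
    z_r = z_{r-1} + (k_r - 1) u_r
```
**Fig. 1** Buffer rounding.

For $z\in P$, the set $P\cap(z+\mathbb Zu_r)$ is a finite chain of consecutive points. Step $r$ moves each point one place down its chain and sends the bottom point to the top. It is thus a bijection of $P$ that acts as a translation on each of finitely many measurable pieces, so it preserves volume.

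Consequently $(z_r,\omega)$ has the same law as $(z_0,\omega)$ for every $r$. In particular $\mathbb E[(k_r-1)u_r]=0$, which gives $\mathbb Ek_r=1$.

We have $k_r>0$ exactly when $p(z_{r-1}-u_r)<\omega$. Therefore

$$\Pr(k_r>0)=\int\big(p(z)-p(z-u_r)\big)^+dz=\frac12\int|p(z)-p(z-u_r)|\,dz\le\frac12\int|u_r\cdot\nabla p|.$$

The last integral is $\mathbb E|\sum_ju_r^j\,\partial_j\ln p(z_0)|$. The variables $\partial_j\ln p(z_0)$ are independent, with mean zero and variance $40/(2\sigma^j)^2$. Cauchy–Schwarz completes the proof. □

**Remark.** For rational data the procedure takes polynomial time, with an arbitrarily small error in the probability bound. Round $\sigma$ down to a nearby rational vector, and take a grid $Q^{-1}\mathbb Z^J$ containing $\sigma$ and all $u_r$. Draw $z_0$ from the grid with weights $p$, one coordinate at a time, by binary search on closed-form cumulative weights. Each step permutes the grid points of $P$, so feasibility and unbiasedness remain exact. The integrals become Riemann sums of Lipschitz functions, for which polynomially many digits of $Q$ suffice. Each $k_r$ is found by binary search, using rational comparisons.

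### 4.2 Performance Guarantee

Define the *start-up cost* as the cost of making one EOQ lot of each product on its dedicated CU:

$$C_0=\sum_j\Big(f_1^{i_j}+\frac{c_1^{i_j}}{\alpha_{i_j}^j}\sqrt{2g^jd^j/h^j}\Big).$$

It involves no sum over periods.

**Proposition 4.** *Every deliberated instance satisfies*

$$Z^*\le\Big(1+\sqrt{\rho(1+\eta)}\,(40\phi\delta)^{1/4}\Big)Z_{\rm dis}+C_0, \tag{13}$$

$$Z^*\le\Big(1+4\sqrt{\rho(1+2\eta)}\,(\phi\delta)^{1/2}\Big)Z_{\rm agg}+C_0. \tag{14}$$

*For rational data, a randomized polynomial-time algorithm returns a feasible plan whose expected cost meets either bound, up to an arbitrarily small additive error.*

*Proof.* Solve the relaxation, and take the allocation $u$ of Proposition 3. Put $\sigma^j=\theta\sqrt{g^jd^j/h^j}$, where $\theta\le\sqrt2$ is chosen below. Apply Lemma 4 to the nonzero vectors $u_{it}$, listed in order of their periods.

Produce $k_{it}x_t^i$ units of CU $i$ in period $t$. In period 1, also make $z_0^j$ units of each product on its dedicated CU. The expected production cost of these extra lots is at most $C_0$.

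By (9), the resulting inventory satisfies

$$\hat s_l^j=z_0^j+\sum_{t\le l}\sum_ik_{it}\alpha_i^jx_t^i-d_{1l}^j\ \ge\ z_0^j+\sum_{t\le l}\sum_i(k_{it}-1)u_{it}^j\ \ge\ 0.$$

The plan is therefore always feasible. Since $\mathbb Ek_{it}=1$, the batched lots have the same expected variable cost as the LP solution, and $\mathbb E\hat s_l^j=s_l^j+\sigma^j$.

Because $f_t^i\le g^j$ for $j\in J(i)$, Lemma 4 gives $f_t^i\Pr(k_{it}>0)\le\sqrt{10}\,b_{it}/(2\theta)$. By the definition of $\rho$ and by (9), the expected additional holding cost is

$$\sum_j\sigma^jh_{1T}^j\le\theta\rho\sum_j\sqrt{g^jh^j/d^j}\;d_{1T}^j\le\theta\rho B_1.$$

The expected cost thus exceeds the variable and holding costs of the LP solution by at most

$$\frac{\sqrt{10}}{2\theta}B_2+\theta\rho B_1+C_0. \tag{15}$$

For (13), take $\theta^2=\sqrt{10}/(2\rho\sqrt{\phi\delta})$. By (10), expression (15) is then at most $\sqrt\rho\,(40\phi\delta)^{1/4}B_2+C_0$. For (14), take $\theta^2=\sqrt{10}/(2\rho)$. Then (15) is at most $\sqrt\rho\,40^{1/4}B_1+C_0$. Proposition 3 and the inequality $40^{1/4}\sqrt2<4$ finish the proof. □

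The additive term does not weaken the comparison with Proposition 1. In those instances, $C_0=|J|\le NT$ whenever $T\ge\delta$.

### 4.3 An EOQ Formula for Co-Production

When the data do not depend on time, a static LP suffices. Give each CU the unit price

$$q_i=c^i+\Big(2f^i\sum_jh^j(\alpha_i^j)^2/d^j\Big)^{1/2},$$

and define

$$Z_{\rm eoq}=\min\Big\{\sum_iq_i\lambda_i:\ \sum_i\alpha_i^j\lambda_i=d^j\ \ \forall j,\quad\lambda\ge0\Big\}. \tag{16}$$

For one product and one CU with unit yield, this is the classical value $cd+\sqrt{2fhd}$. Let $H=\frac12\sum_jh^jd^j$. This is the holding cost incurred within a period, which IP1 does not charge.

**Proposition 5.** *For a fixed deliberated system with time-independent data, as $T\to\infty$,*

$$(Z_{\rm eoq}-H)\,T-O(\sqrt T)\ \le\ Z_{\rm dis}\ \le\ Z^*\ \le\ (10\phi\delta)^{1/4}Z_{\rm eoq}\,T+C_0.$$

*Proof.* Let $\lambda$ solve (16). Round $x_t^i=\lambda_i$, $s=0$ and $u_{it}^j=\alpha_i^j\lambda_i$ as in the proof of (13). Here $\rho=1$ and $\sqrt2B_2=T\sum_i(q_i-c^i)\lambda_i$, so (15) gives the upper bound.

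Now take an optimal solution of the disaggregated relaxation. Its cost is $O(T)$, so $\|s_l\|_1=O(\sqrt T)$ for some $l\ge T-\sqrt T$. For $t\le l$, define $u_{it}$, $b_{it}$ and $G_{it}$ as in Proposition 3, with $l$ in place of $T$. The first inequality in (11) and the arithmetic–geometric mean inequality give

$$f^iy_t^i+G_{it}\ge\sqrt2\,b_{it}-\tfrac12\sum_jh^ju_{it}^j.$$

By (8), the differences $\alpha_i^jx_t^i-u_{it}^j$ sum to at most $\|s_l\|_1$. Replacing $u_{it}^j$ by $\alpha_i^jx_t^i$ therefore changes the sum of the right sides by $O(\sqrt T)$. With $X_i=\sum_{t\le l}x_t^i$, we obtain

$$Z_{\rm dis}\ge\sum_iq_iX_i-lH-O(\sqrt T).$$

Finally, $\sum_i\alpha_i^jX_i=ld^j+s_l^j$. Multiplying these equations by an optimal dual solution of (16) gives $\sum_iq_iX_i\ge lZ_{\rm eoq}-O(\sqrt T)$. □

**Remark.** Deliberation is used only to create the initial buffer, yet the upper bound in Proposition 5 fails without it. Take products $0,\dots,n$ with $d^0=h^0=1$ and $d^i=h^i=1/n$ for $i\ge1$. Let CU $i\in[n]$ make one unit each of products $0$ and $i$, with $f^i=1$ and $c^i=0$. Then $Z_{\rm eoq}=2$.

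Since $s_t^0=\sum_{i\ge1}s_t^i$, the problem splits into $n$ single-item problems. Their total long-run cost is at least $\sqrt{2n}-1/2$ per period. Adding dedicated CUs and using each of them once brings this cost down to at most $2\cdot20^{1/4}<4.3$.

## 5 Worst-Case Analysis

We now show that (13) and (14) have the correct dependence on both $\delta$ and $\phi$.

**Proposition 6.** *For every integer $\delta\ge2$ and every $\phi\ge1$, there are two deliberated systems with time-independent data, density at most $\delta$, fixed-cost ratio $\phi$ and $\rho=\eta=1$, such that, respectively,*

$$\text{(a)}\ \ \liminf_{T\to\infty}\frac{Z^*}{Z_{\rm agg}}\ge\sqrt{2\phi\delta}-\frac12,\qquad\qquad \text{(b)}\ \ \liminf_{T\to\infty}\frac{Z^*}{Z_{\rm dis}}\ge c_2(\phi\delta)^{1/4}.$$

*Here $c_2>0$ is an absolute constant.*

*Proof.* (a) Take $\delta$ products with demand 1 and holding cost $1/\delta$. Dedicated CUs have unit yield, fixed cost $\phi$ and no variable cost. One joint CU makes a unit of every product, with fixed cost 1 and variable cost $2\phi\delta$. Then $Z_{\rm eoq}=\sqrt{2\phi\delta}$ and $H=1/2$.

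In the aggregated relaxation, set up the joint CU in every period but produce nothing with it. Give each dedicated CU $x_t^i=1$ and $y_t^i=1/(T-t+1)$. This satisfies (7) with zero inventory and costs $T+O(\ln T)$. Proposition 5 gives the claim.

(b) Let $K=\lfloor\delta/2\rfloor$, $n=\max\{1,\lfloor K/C\rfloor\}$ and $\varepsilon=1/\lceil2\sqrt\phi\rceil$. Take $M$ from Lemma 1 with $R=n$. If $n=1$, any sign column has the required property.

The products are $(k,\pm)$ for $k\in[K]$, with holding cost $h=1/(2K)$ and demands

$$d^{k,\pm}=1\pm\frac\varepsilon n\sum_iM_{ki}\in\big[\tfrac12,\tfrac32\big].$$

CU 0 makes one unit of every product and has fixed cost 1. CU $i\in[n]$ makes $1\pm M_{ki}$ units of $(k,\pm)$. These $n$ CUs and all dedicated CUs have fixed cost $\phi$. There are no variable costs.

*The relaxation is cheap.* The rates $\lambda_0=1-\varepsilon$ and $\lambda_i=\varepsilon/n$ meet demand exactly. Put $y^0=1$, put $y^i=\lambda_i/\sqrt\phi$ for $i\in[n]$, and let

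$$z^j=\sum_{i=0}^n\frac{(\alpha_i^j\lambda_i)^2}{2d^jy^i}.$$

Produce at rates $\lambda$ throughout, and make $z^j$ on the dedicated CUs in period 1. Then $s_t=z$ for all $t\ge1$.

Choose an integer $t_0$ that is at least every $1+z^j/d^j$ and every $1/y^i$. Set all set-up variables to 1 in the first and last $t_0$ periods. In the other periods, use the values $y^i$, and use zero for the dedicated CUs. Constraint (3) holds for large $T$.

For $l\le t_0$, only the dedicated lot contributes to the right side of (8), and it contributes at most $z^j$. For $l>t_0$, the right side is at most $\sum_i\sum_{k\ge1}(\alpha_i^j\lambda_i-kd^jy^i)^+\le z^j$. The solution is therefore feasible.

Its cost in each middle period is

$$\sum_{i=0}^n\Big(f^iy^i+\frac{\lambda_i^2}{2y^i}\sum_j\frac{h(\alpha_i^j)^2}{d^j}\Big)\le2+3\varepsilon\sqrt\phi\le\frac72.$$

Hence $Z_{\rm dis}\le\frac72T+O(1)$.

*Every plan is expensive.* Consider a window of $\tau$ periods with fixed costs below $F=\phi n/16$. It contains fewer than $n/16$ set-ups of CUs other than CU 0. For $i\in[n]$, let $w_i$ be the production of CU $i$ in the window minus $\varepsilon\tau/n$. At least half of these CUs are idle, so $\|w\|_2\ge\varepsilon\tau/\sqrt{2n}$.

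If row $k$ has no dedicated production, the inventory changes of $(k,+)$ and $(k,-)$ differ by $2(Mw)_k$. At most $K/16$ rows have dedicated production. By Lemma 1, the inventory vector therefore changes by at least $W=K\varepsilon\tau/(16\sqrt{2n})$ in $\ell_1$ norm. For $T\ge2\tau$, Lemma 2 gives

$$Z^*\ge\frac T2\min\Big\{\frac{\phi n}{16\tau},\ \frac{\varepsilon\tau}{64\sqrt{2n}}\Big\}.$$

With $\tau=\lceil(\phi n)^{3/4}\rceil$, this is $\Omega((\phi n)^{1/4}T)$. Since $n=\Omega(\delta)$, the claim follows. □

## 6 Conclusion

For deliberated systems with steady data, and up to a start-up cost, the best approximation ratio achievable in randomized polynomial time is $O(\delta^{1/4})$. It is $\Omega((\delta/\ln\delta)^{1/4})$ unless NP has randomized polynomial-time algorithms. The difficulty comes from timing the lots, and it persists when demand is perfectly level.

The analysis also bears on formulations. Writing the $(l,S,j)$ inequalities separately for each CU reduces their worst long-run gap from order $\delta^{1/2}$ to order $\delta^{1/4}$. Unless P = NP, no polynomial-time computable lower bound has a smaller exponent.

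Several questions remain. A factor $(\ln\delta)^{1/4}$ separates the algorithm from the hardness result. The dependence on $\phi$ is shown to be optimal only for the two relaxations, and we have not shown that the dependence on $\rho$ and $\eta$ is optimal. Our results are worst-case statements, and the effect of (8) within Branch & Cut remains to be tested.

## References

Ağralı, S. (2012). A dynamic uncapacitated lot-sizing problem with co-production. *Optimization Letters 6*(6), 1051–1061.

Altschuler, D. J. and K. Tikhomirov (2026). Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238.

Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM 45*(3), 501–555.

Barany, I., T. J. Van Roy, and L. A. Wolsey (1984). Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study 22*, 32–43.

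Charikar, M., A. Newman, and A. Nikolov (2011). Tight hardness results for minimizing discrepancy. In *Proceedings of SODA*, 1607–1614.

Cohen-Hillel, T. and L. Yedidsion (2018). The periodic joint replenishment problem is strongly NP-hard. *Mathematics of Operations Research 43*(4), 1269–1289.

Devroye, L., L. Györfi, and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM 54*(3), Article 12.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM 45*(4), 634–652.

Lecué, G. and S. Mendelson (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society 19*(3), 881–904.

Levi, R., R. O. Roundy, and D. B. Shmoys (2006). Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research 31*(2), 267–284.

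Liu, Y. P., A. Sah, and M. Sawhney (2022). A Gaussian fixed point random walk. In *Proceedings of ITCS*. arXiv:2104.07009.

Neal, R. M. (2003). Slice sampling. *Annals of Statistics 31*(3), 705–767.

Öner, S. and T. Bilgiç (2008). Economic lot scheduling with uncontrolled co-production. *European Journal of Operational Research 188*(3), 793–810.

Pamuk, B., S. Ağralı, Z. C. Taşkın, and B. Kabakulak (2022). A lot-sizing problem in deliberated and controlled co-production systems. *IISE Transactions 54*(10), 950–962.

Papadimitriou, C. H. and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences 43*(3), 425–440.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing 27*(3), 763–803.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science 31*(11), 1416–1430.

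Smirnov, G. and R. Vershynin (2026). Discrepancy and Fisher information. arXiv:2605.13107.

Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, 453–461.

Vidal-Carreras, P. I., J. P. Garcia-Sabater, and J. R. Coronado-Hernandez (2012). Economic lot scheduling with deliberated and controlled coproduction. *European Journal of Operational Research 219*(2), 396–404.
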